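# On the Accuracy of Goodness-of-fit Tests for Ergodic Diffusion Processes with Shift Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negri and Zhou introduced two Cramér–von Mises type tests for an ergodic diffusion whose drift is known up to a shift, and proved that their size is $\varepsilon+o(1)$ as the observation time $T$ grows. We show that one more derivative of the drift gives size $\varepsilon+O(1/T)$. With $r$ derivatives, the distribution functions of both statistics have uniform expansions in integer powers of $1/T$, with remainder $O(T^{-r/2})$. Neither stationarity nor a Cramér condition is assumed. The expansions lead to parameter free tests of size $\varepsilon+O(T^{-r/2})$. We also prove that no rate holds under the original conditions, and that the order $1/T$ is attained by the Ornstein–Uhlenbeck process.

## 1 Introduction

An ergodic diffusion is observed on $[0,T]$, and one has to decide whether its drift is a translate of a given function. Negri and Zhou [12] compare the local time estimator, or the empirical distribution function, with the invariant law fitted by maximum likelihood. Their main theorems state that both tests are asymptotically parameter free (APF): a threshold which does not depend on the shift gives size $\varepsilon+o(1)$. In this paper we find the order of this error and its complete asymptotic expansion.

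For $n$ independent observations, the APF property in a shift model goes back to Darling [4]. Under a simple hypothesis, the distribution function of the statistic $\omega_n^2$ differs from its limit by $O(1/n)$ and can be expanded in powers of $1/n$; see Götze [5] and Bentkus and Zitikis [1]. There the statistic is a quadratic form in independent variables. Our observations are dependent, and the estimator destroys the quadratic structure.

For diffusions, Kutoyants [9] obtained APF tests for the two-parameter drifts $-b\,\mathrm{sgn}(x-a)|x-a|^\gamma$. Kleptsyna and Kutoyants [6] and Kutoyants [10] constructed asymptotically distribution free tests for general parametric families. These results also give size $\varepsilon+o(1)$. Edgeworth expansions in powers of $T^{-1/2}$ are known for asymptotically normal functionals and estimators of smooth diffusions; see Kusuoka and Yoshida [7] and Kutoyants and Yoshida [11]. They concern finite-dimensional statistics. We know of no earlier rate of convergence for the tests of [12].

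Several tools below are borrowed. The estimator is removed by a Kac–Rice formula, in the spirit of Skovgaard [15]. Smooth functionals are expanded by the method of correctors (see [13]). Odd powers of $T^{-1/2}$ cancel by parity, as in the chi-square expansions of Chandra and Ghosh [3]. The step particular to our problem is Lemma 3.3, where a Cramér type estimate is derived from Ray's description [14] of Brownian local time.

## 2 Main Results

Under the null hypothesis the observed process solves
$$dX_t=S_*(X_t-\vartheta)\,dt+dW_t,\qquad 0\le t\le T,$$
where $S_*$ is known and $\vartheta$ lies in a bounded interval $\Theta=(\alpha,\beta)$. The initial value $X_0$ is independent of $W$ and has finite moments of all orders; it may be a constant. We use two conditions.

$\mathcal A_0$. *We have $\limsup_{|x|\to\infty}\mathrm{sgn}(x)S_*(x)<0$.*

$\mathcal B_r$. *The function $S_*$ is $r$ times continuously differentiable, and $S_*^{(r)}$ has a polynomial majorant.*

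The assumptions of [12] include $\mathcal A_0$ and $\mathcal B_1$. Let $f$ be the probability density proportional to $\exp(2\int_0^xS_*)$, let $F$ be its distribution function, and put $I=\int (S_*')^2f$. By $\mathcal A_0$, the function $S_*$ is neither constant nor periodic, and in particular $I>0$. The maximum likelihood estimator $\hat\vartheta_T$ is any measurable maximizer over $[\alpha,\beta]$ of
$$L(\theta)=\int_0^TS_*(X_t-\theta)\,dX_t-\frac12\int_0^TS_*(X_t-\theta)^2dt .$$

Let $\hat f_T$ be the local time of $X$ at time $T$, divided by $T$. The first statistic and its limit are
$$\delta_T=T\int\big(\hat f_T(x)-f(x-\hat\vartheta_T)\big)^2dx,$$
$$\delta=\int\left(\int\Big(2f(x)\frac{\mathbf 1_{\{y>x\}}-F(y)}{\sqrt{f(y)}}+\frac1I S_*'(y)\sqrt{f(y)}\,f'(x)\Big)dW(y)\right)^2dx,$$
where $W(y)$ is a two-sided Wiener process. For $\varepsilon\in(0,1)$, the test is $\psi_T=\mathbf 1_{\{\delta_T>d_\varepsilon\}}$, with $\mathbf P(\delta>d_\varepsilon)=\varepsilon$.

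**Theorem 2.1.** *Assume $\mathcal A_0$ and $\mathcal B_r$ for an integer $r\ge2$, and put $G_0(x)=\mathbf P(\delta\le x)$. There are functions $G_j(x,a)$, determined by $S_*$ alone, such that*
$$\sup_x\Big|\mathbf P_\vartheta(\delta_T\le x)-G_0(x)-\sum_{1\le j<r/2}T^{-j}\,\mathbf E\,G_j(x,X_0-\vartheta)\Big|=O(T^{-r/2}),$$
*uniformly for $\vartheta$ in compact subsets of $\Theta$. For $j\ge1$, $G_j(\cdot,a)$ is a Schwartz function, continuous in $a$, whose seminorms grow at most polynomially in $a$. In particular,*
$$\mathbf E_\vartheta\psi_T=\varepsilon+O(T^{-1})\quad\text{under }\mathcal B_2,$$
$$\mathbf E_\vartheta\psi_T=\varepsilon-T^{-1}\mathbf E\,G_1(d_\varepsilon,X_0-\vartheta)+O(T^{-2})\quad\text{under }\mathcal B_4.$$

The proof is given in Section 3.

The second statistic uses $\hat F_T(x)=T^{-1}\int_0^T\mathbf 1_{\{X_t<x\}}dt$. Put
$$\Delta_T=T\int\big(\hat F_T(x)-F(x-\hat\vartheta_T)\big)^2dx,$$
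$$\Delta=\int\left(\int\Big(2\frac{F(x\wedge y)-F(x)F(y)}{\sqrt{f(y)}}+\frac1I S_*'(y)\sqrt{f(y)}\,f(x)\Big)dW(y)\right)^2dx,$$
and $\Psi_T=\mathbf 1_{\{\Delta_T>c_\varepsilon\}}$, with $\mathbf P(\Delta>c_\varepsilon)=\varepsilon$.

**Theorem 2.2.** *Under the same conditions, all statements of Theorem 2.1 hold for $\Delta_T,\Delta,\Psi_T,c_\varepsilon$, with other functions $G_j$.*

The proof is given in Section 4. In the arXiv version of [12], the two terms inside $\delta$ and $\Delta$ are joined by a minus sign. The computation in Section 3 shows that the sign should be plus.

In Section 5 we construct APF tests of size $\varepsilon+O(T^{-r/2})$, and show that $\mathcal B_1$ gives no rate. The exact rate between one and two derivatives is not determined here. Section 6 shows that $O(1/T)$ cannot be improved, even for a linear drift.

## 3 Proof of Theorem 2.1

After translating $X$ and $\Theta$, we take $\vartheta=0$. All constants will be uniform while $0$ stays away from the ends of $\Theta$ and the moments of $X_0$ stay bounded. Write
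$$S=S_*,\qquad V=\tfrac12(S'+S^2),\qquad h=T^{-1/2},\qquad H=L^2(\mathbb R),\qquad \bar q=\int qf .$$
On $S,V,f,F$ and their derivatives, a subscript $\theta$ means translation, as in $S'_\theta=S'(\cdot-\theta)$. The symbol $O(h^\infty)$ means $O(h^N)$ for every $N$. An event is *overwhelming* if its complement has probability $O(h^\infty)$.

Under $\mathcal A_0$, for all $p,N$ there is $C$ such that the transition kernel satisfies
$$\int(1+|y|)^p\,|P_t(x,dy)-f(y)dy|\le C(1+|x|)^C(1+t)^{-N}.\tag{3.1}$$
This combines the moment and total variation bounds of [13, Proposition 1] by the Cauchy–Schwarz inequality. Condition $\mathcal A_0$ also gives directly
$$f(z)\le Cf(y)e^{-c|z-y|}\qquad\text{if } 0\le y\le z\text{ or }z\le y\le0.\tag{3.2}$$

For a Banach space $E$, let $\mathcal P_p(E)$ be the space of continuous $q:\mathbb R\to E$ with finite norm $\sup_y(1+|y|)^{-p}\|q(y)\|$. We enlarge $p$ when needed. Put
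$$\mathcal Rq(y)=-\frac2{f(y)}\int_{-\infty}^y(q-\bar q)f,\qquad \mathcal Uq(y)=\int_0^y\mathcal Rq .$$
By (3.2), $\mathcal R$ is bounded on $\mathcal P_p(E)$. The generator $\mathcal L=\frac12\partial^2+S\partial$ satisfies $\mathcal L\,\mathcal Uq=\bar q-q$.

For a separable Hilbert space $E$ and $\sigma,v\in\mathcal P_p(E)$, consider
$$Z_T=h\int_0^T\sigma(X_t)\,dW_t+hv(X_0)-hv(X_T),\qquad Z=\int\sigma(y)\sqrt{f(y)}\,dW(y).\tag{3.3}$$
By (3.1) and Burkholder's inequality, each moment of $Z_T$ is bounded for $T\ge1$. By Itô's formula, $h\int_0^T(q(X_t)-\bar q)dt$ has the form (3.3), with $\sigma=\mathcal Rq$ and $v=\mathcal Uq$.

The process $\eta_T=(\hat f_T-f)/h$ also has this form [8, Theorem 4.11], with $\sigma=k$ and $v=\int_0^\cdot k$, where
$$k(y)(x)=-2f(x)\frac{\mathbf 1_{\{y>x\}}-F(y)}{f(y)} .$$
By (3.2), $k\in\mathcal P_0(H)$. The covariance operator $Q_*=\overline{k\otimes k}$ has infinite rank, because $\langle k,e\rangle=\mathcal Re\not\equiv0$ for every nonzero $e\in C_c^\infty$. If $q'\in\mathcal P_p(\mathbb R)$, integration by parts gives
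$$\overline{q'k}=2(q-\bar q)f.\tag{3.4}$$

We turn to the likelihood. Itô's formula provides the continuously differentiable version
$$L(\theta)=\int_{X_0}^{X_T}S_\theta-T\int V_\theta\hat f_T .\tag{3.5}$$
Put
$$K(\theta)=\tfrac12\overline{(S_\theta-S)^2}=\int(V_\theta-V)f .$$
We can place $r-1$ derivatives on $V$ and $r+1$ on $f$, so $K\in C^{2r}\subset C^{r+2}$. Since $K''(0)=I$ and $S$ is not periodic, $K(\theta)\ge c\theta^2$ on $[\alpha,\beta]$.

Let $q_\theta=(S_\theta-S)S'_\theta$ and $\dot q_\theta=\partial_\theta q_\theta$. Then $hL'(\theta)=A_T(\theta)-K'(\theta)/h$, where
$$A_T(\theta)=-h\int_0^TS'_\theta(X_t)\,dW_t+h\int_0^T\big(q_\theta(X_t)-\bar q_\theta\big)dt .$$
By the stochastic Fubini theorem, $A_T$ is absolutely continuous, and its derivative $B_T$ is obtained by differentiating the integrands. The vector $(\eta_T,A_T(\theta),B_T(\theta))$ has the form (3.3), with
$$\sigma=(k,a_\theta,b_\theta),\quad v=\Big(\int_0^\cdot k,\ \mathcal Uq_\theta,\ \mathcal U\dot q_\theta\Big),\quad a_\theta=-S'_\theta+\mathcal Rq_\theta,\quad b_\theta=S''_\theta+\mathcal R\dot q_\theta.\tag{3.6}$$

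Finally, let $R=h^{-\kappa}$, where $\kappa\in(0,1/7]$ will be fixed later. For $|u|\le R$ define
$$m(u)=\frac{f-f_{hu}}h,\qquad \mu(u)=\frac{K'(hu)}h,$$
$$D(u)=\|\eta_T+m(u)\|^2,\qquad Y(u)=-hL'(hu)=\mu(u)-A_T(hu).$$
With $\hat u=\hat\vartheta_T/h$, the same formula gives $\delta_T=D(\hat u)$.

The first lemma expands smooth functions of $Z_T$. A *differential operator* will mean a finite sum $c(\partial)g=\sum_j\langle \nabla^jg,c_j\rangle$, with $c_j$ in the symmetric projective tensor power $E^{\odot j}$.

**Lemma 3.1.** *For every $n\ge1$ there is $n'$ such that*
$$\mathbf Eg(Z_T)=\sum_{j<n}h^j\,\mathbf E\,\mathcal D_jg(Z)+O(h^n),$$
*uniformly over bounded sets of $(\sigma,v)$ and over smooth $g$ with $\|\nabla^jg(z)\|\le(1+\|z\|)^{j+3}$ for $j\le n'$. Here $\mathcal D_0=1$, and the differential operator $\mathcal D_j$ contains only orders of the same parity as $j$. Its coefficients are continuous polynomials in $(\sigma,v)$, and are expectations of continuous functions of $X_0$ of polynomial growth.*

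**Proof.** Let $M=2n$. We work in the commutative algebra $\mathbb A=\bigoplus_{j\le M}E^{\odot j}$, in which terms of degree above $M$ are dropped. Taylor's formula reads
$$g(z+hw)=e^w(h\partial)g(z)+O(\|hw\|^{M+1}),$$
and $c(h\partial)c'(h\partial)=(cc')(h\partial)+O(h^{M+1})$. Remainders carry polynomial factors in the variables, which are harmless by the moment bounds. Put $N_t=\int_0^t\sigma(X_s)dW_s$. Its $L^p$ norms are $O(\sqrt t)$, with polynomial dependence on the starting point.

*Correctors.* Set $\phi_0=1$, $\phi_1=0$, $\lambda_0=\lambda_1=0$, and for $j\ge2$,
$$\omega_j=\sigma\phi'_{j-1}+\tfrac12\sigma^2\phi_{j-2}-\sum_{0<i<j}\lambda_i\phi_{j-i},\qquad\lambda_j=\bar\omega_j,\qquad\phi_j=\mathcal U\omega_j .$$
The sums $\phi=\sum\phi_j$ and $\lambda=\sum\lambda_j$ satisfy
$$\mathcal L\phi+\sigma\phi'+\tfrac12\sigma^2\phi=\lambda\phi\quad\text{in }\mathbb A.\tag{3.7}$$
By Itô's formula, the semigroup $\mathbf T_tq(x)=\mathbf E_x[e^{N_t}q(X_t)]$ therefore satisfies $\mathbf T_t\phi=e^{t\lambda}\phi$.

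*The terminal point.* We claim that for some $c\in\mathbb A$ with $c_0=1$, the function $w_t=\mathbf T_t(e^{-v}-c\phi)$ decreases rapidly. This means that $\|w_t(x)\|\le C_N(1+|x|)^{C_N}t^{-N}$ for all $N$ and $t\ge1$.

The component of degree $0$ vanishes. Suppose that the components of degree below $j$ decrease rapidly, and take $c_j=0$ provisionally. The relation $w_{t+s}=\mathbf T_sw_t$ and (3.1) show that, for $t\le s\le3t$ and up to rapidly decreasing terms,
$$w^{(j)}_{t+s}(x)=\mathbf E_xw^{(j)}_t(X_s)=\overline{w_t^{(j)}} .$$
Integrating against $f$ and summing over dyadic times, we see that $w_t^{(j)}$ converges rapidly to a constant. Take this constant as $c_j$. This choice subtracts $c_j$ from $w_t^{(j)}$ and leaves the lower components unchanged, which proves the claim.

Put $\zeta_t=hv(X_0)+hN_t$ and $\tau=\sqrt T$. Expand both $g(Z_T)$ and $(c\phi(X_T))(h\partial)g(\zeta_T)$ around $\zeta_{T-\tau}$. The remainders have mean $O((h\sqrt\tau)^{M+1})=O(h^n)$. Given the past at time $T-\tau$, the difference of the two expansions has expectation $w_\tau(X_{T-\tau})(h\partial)g(\zeta_{T-\tau})$. Hence
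$$\mathbf Eg(Z_T)=\mathbf E\,(c\phi(X_T))(h\partial)g(\zeta_T)+O(h^n).$$

*Interpolation.* Write $h^{-2}\lambda(h\partial)=\lambda_2(\partial)+\Lambda$, so that $\Lambda=O(h)$, and put
$$g_s(z)=\sum_{j\le M}\frac{s^j}{j!}\,\mathbf E\,\Lambda^jc(h\partial)g(z+\sqrt s\,Z).$$
Since $\lambda_2=\frac12\overline{\sigma^2}$, we have $\partial_sg_s=h^{-2}\lambda(h\partial)g_s+O(h^{M+1})$. By (3.7), the process $\phi(X_t)(h\partial)g_{1-t/T}(\zeta_t)$ has drift $O(h^{M+1})$. Integrating over $[0,T]$ and using Taylor's formula at $t=0$, we obtain
$$\mathbf Eg(Z_T)=\big(\mathbf E\,e^{v(X_0)}\phi(X_0)\big)(h\partial)\,g_1(0)+O(h^n).$$

Collecting powers of $h$ defines the operators $\mathcal D_j$. The parity statement holds because every factor is invariant under $(h,\partial)\mapsto(-h,-\partial)$. By construction, $\phi_j,\lambda_j,c_j$ are homogeneous polynomials of degree $j$ in $(\sigma,v)$, bounded on bounded sets. $\square$

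Next we remove the estimator. Fix a real even Schwartz function $\varphi$ whose Fourier transform $\hat\varphi$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\Phi(x)=\int_{-\infty}^x\varphi$ and $\varphi_\lambda(x)=\lambda\varphi(\lambda x)$. For $l\in\{0,1\}$ put $\Gamma(u)=\partial_t^le^{itD(u)}$ and
$$\mathcal I_\lambda=\int_{-R}^R\Gamma\,\varphi_\lambda(Y)\,Y'\,du=\big[\Gamma\,\Phi(\lambda Y)\big]_{-R}^R-\int_{-R}^R\Gamma'\,\Phi(\lambda Y)\,du.\tag{3.8}$$

**Lemma 3.2.** *Let $\lambda_1=h^{-4r-8}$. Uniformly in $|t|\le h^{-r}$,*
$$\partial_t^l\,\mathbf Ee^{it\delta_T}=\mathbf E\,\mathcal I_{\lambda_1}+O(h^{r+1}).$$

**Proof.** Put $n=2r+4$. The norm of $B_T$ in $L^{2n+2}(\Theta)$ has bounded moments, and hence so does $\sup_\Theta|A_T|$. We work on the overwhelming event where both are at most $R^{1/2}$.

The inequality $L(\hat\vartheta_T)\ge L(0)$ gives $c\hat\vartheta_T^2\le h|\hat\vartheta_T|R^{1/2}$. Thus $|\hat u|\le CR^{1/2}$, the maximum is interior, and $Y(\hat u)=0$. Since $Y'(u)=K''(hu)-hB_T(hu)$, Hölder's inequality gives, for large $T$,
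$$\frac{Y(u)}{u-\hat u}\ge\frac I2-hR\,|h(u-\hat u)|^{-1/(2n+2)}\ge\frac I4\qquad\text{if }|u|\le R,\ |u-\hat u|\ge h^n .$$
As $\lambda_1=h^{-2n}$, the bounded function $\Phi(\lambda_1Y(u))-\mathbf 1_{\{u>\hat u\}}$ is $O(h^\infty)$ for these $u$.

Replacing $\Phi(\lambda_1Y)$ by this indicator turns the right side of (3.8) into $\Gamma(\hat u)$. Since $|\Gamma|+|\Gamma'|\le C(1+|t|)(\|\eta_T\|+R)^3$, the error has mean $O(h^{n-r}R^3)=O(h^{r+1})$. The complementary event contributes $O(h^\infty)$, because all variables involved have $L^2$ norms polynomial in $1/h$. $\square$

The third lemma takes the place of Cramér's condition.

**Lemma 3.3.** *For every polynomial $\Pi$ in three variables,*
$$\mathbf E\Big[\Pi\big(D(u),D'(u),Y(u)\big)\,e^{itD(u)+isY(u)}\Big]=O(h^\infty),$$
*uniformly in $|u|\le R$ and $|s|+|t|\ge R^7$.*

**Proof.** We condition on all but finitely many coordinates of $\rho=(T\hat f_T)^{1/2}$, and integrate by parts in the remaining ones.

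*Step 1: coordinates.* The positive function $\sqrt f$ tends to $0$ at $\pm\infty$ and solves
$$(\sqrt f)''=2V\sqrt f.\tag{3.9}$$
If $V$ were affine, $\sqrt f$ would be concave on a half-line or convex on $\mathbb R$, and both are impossible. So the continuous function $V'$ is nonconstant on each of three suitable disjoint compact intervals. At least one of them contains neither $X_0$ nor $X_T$. We split the expectation according to the first such interval, and call it $J$.

Fix $d\ge1$. Choose orthonormal smooth functions $e_0,\dots,e_d$, supported in the interior of $J$, with
$$\langle e_0,\sqrt f\rangle>0,\qquad\langle e_j,\sqrt f\rangle=0\quad(j\ge1),\qquad\langle e_1,V'\sqrt f\rangle\ne0 .$$
Put $\xi_j=\langle\rho,e_j\rangle$, $\xi=(\xi_1,\dots,\xi_d)$ and $\rho^\perp=\rho-\sum_{j=0}^d\xi_je_j$. Let $\mathcal G$ be the $\sigma$-field generated by $(X_0,X_T,\rho^\perp)$. Since $\|\rho\|^2=T$, on $\{\xi_0>0\}$ we have $\rho=\rho_\xi$, where
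$$\rho_\xi=\rho^\perp+\sqrt{b^2-|\xi|^2}\,e_0+\sum_{j\ge1}\xi_je_j,\qquad b=(T-\|\rho^\perp\|^2)^{1/2}.$$
Given $\mathcal G$, formula (3.5) makes $\eta_T,A_T,D,D',Y$ explicit functions of $\xi$.

Let $\mathcal E\in\mathcal G$ be the event that the quantity
$$\sup_J|\rho_\xi-\sqrt f/h|+\|\eta_T\|+|A_T(hu)|,\tag{3.10}$$
evaluated at $\xi=0$, is at most $R$. We claim that $\mathcal E\cap\{\xi_0>0,\ |\xi|\le R\}$ is overwhelming.

For $x<x'$ in $J$, the function $k(y)(x)$ is bounded, and
$$|k(y)(x)-k(y)(x')|\le C|x-x'|+C\mathbf 1_{[x,x']}(y).$$
Burkholder's inequality first bounds the moments of $\eta_T(x)$, and hence of $\hat f_T(x)$. With the occupation formula it then gives $\mathbf E|\eta_T(x)-\eta_T(x')|^{2p}\le C_p|x-x'|^p$. By Kolmogorov's criterion, $\sup_J|\eta_T|$ has bounded moments.

Now $|\rho-\sqrt f/h|\le|\eta_T|/\sqrt f$. So on an overwhelming event the quantity (3.10), computed from the observed $\rho$, is at most $R^{1/2}$. On this event $|\xi|\le CR^{1/2}$ and $\xi_0\asymp1/h$. Moving $\xi$ to $0$ changes $\rho$ and $h\rho^2$ only on $J$, and by $O(R^{1/2})$. The claim follows.

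*Step 2: the phase.* On $\mathcal E$ we have $b\asymp1/h$. For $|\xi|\le3R$ we also have $\rho_\xi\asymp1/h$ on $J$, and
$$\partial_j(h\rho_\xi^2)=2\sqrt f\,e_j+O(hR),\qquad \nabla_\xi^n(h\rho_\xi^2)=O(h)\quad(n\ge2).\tag{3.11}$$
These bounds hold in the supremum norm, and the derivatives are supported in $J$. Up to terms free of $\xi$, we have $\eta_T=h\rho_\xi^2$ and $Y=-\int V'_{hu}\,h\rho_\xi^2$. Hence, for large $T$ and all $n\ge2$,
$$\begin{gathered}|\nabla D|\le CR,\qquad\nabla^2D\ge c\,\mathrm{Id},\qquad\nabla^nD=O(1),\\ |\partial_1Y|\ge c,\qquad\nabla^nY=O(h).\end{gathered}\tag{3.12}$$
Indeed, $\nabla^2D$ equals eight times the Gram matrix of the functions $\sqrt f\,e_j$, up to $O(hR)$. The amplitude $\Pi$ and all its $\xi$-derivatives are $O(R^{2\deg\Pi})$.

*Step 3: the conditional density.* We use Ray's theorem [14, 2] in the following form. Let $X$ be a Brownian motion and $\tau$ an independent exponential time of mean one. Condition on $X_0$, $X_\tau$ and the local time at the point $X_0$. Then the local times at time $\tau$, read from $X_0$ to the right and to the left, are independent diffusions with generator
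$$2z\,\partial_z^2+(\nu-2\sqrt2\,z)\,\partial_z,$$
where $\nu=2$ between $X_0$ and $X_\tau$, and $\nu=0$ elsewhere.

The value of $\nu$ is constant on $J$. While it is positive, the square root $\rho$ of the local time has unit diffusion coefficient and drift $(\nu-1)/(2\rho)-\sqrt2\rho$. Condition on $X_0$, $X_\tau$ and the values of $\rho$ outside $J$. By Girsanov's theorem, on $\{\min_J\rho>0\}$ the law of $\rho|_J$ has a density with respect to a Brownian bridge, proportional to
$$\exp\Big(-\int_J(\rho^2+\varkappa\rho^{-2})\Big),\qquad\varkappa=\frac{(\nu-1)(\nu-3)}8 .$$
By (3.5), passing from Brownian motion to our diffusion multiplies this conditional density by a constant times $\exp(-\int_JV\rho^2)$.

Under the bridge law and given $\rho^\perp$, the vector $(\xi_0,\dots,\xi_d)$ is Gaussian. By the Cameron–Martin formula, the logarithm of its density has partial derivatives $\langle\rho,e_j''\rangle$.

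Change variables from $\xi_0>0$ to $\tau=\|\rho\|^2$, and condition on $\tau=T$. The factor $\exp(-\int_J\rho^2)$ becomes constant. Thus, for almost every $T$, the conditional law of $\xi$ given $\mathcal G$, restricted to $\{\xi_0>0,\ \min_J\rho>0\}$, has a density
$$\mathsf p(\xi)=\mathrm{const}\cdot\xi_0^{-1}e^{-\mathcal H(\xi_0,\xi)},\qquad\xi_0=\sqrt{b^2-|\xi|^2},$$
where $\int\mathsf p\le1$ and
$$\partial_j\mathcal H=\langle\rho,\,2Ve_j-e_j''\rangle-2\varkappa\langle\rho^{-3},e_j\rangle,\qquad0\le j\le d .$$

By (3.9), the first scalar product does not change when $\rho$ is replaced by $\rho-\sqrt f/h$. So on $\mathcal E$, for $|\xi|\le3R$, every derivative of $\log\mathsf p$ is $O(R)$. In particular, $\mathsf p$ varies by a bounded factor on balls of radius $1/R$. Consequently
$$\mathsf p\le CR^d,\qquad|\nabla^n\mathsf p|\le C_nR^n\,\mathsf p\qquad\text{for }|\xi|\le2R.\tag{3.13}$$

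*Step 4: oscillation.* Put $\Lambda=|s|+|t|$ and $P=(tD+sY)/\Lambda$. Let $\chi$ be a smooth function on $\mathbb R^d$, equal to $1$ on the unit ball and supported in the ball of radius $2$. By Step 1, it is enough to estimate, on $\mathcal E$,
$$\int\chi(\xi/R)\,\Pi\,e^{i\Lambda P}\,\mathsf p\,d\xi .\tag{3.14}$$

Consider the set $\{|\xi|\le2R:\ |\nabla P|\le2R^{-3}\}$. If $|t|\le c_1\Lambda/R$ with $c_1$ small, this set is empty by (3.12). Otherwise $\mathrm{sgn}(t)\nabla^2P\ge(c/R)\,\mathrm{Id}$ on the ball, so the set has diameter $O(R^{-2})$. In both cases its $\mathsf p$-measure is $O(R^{-d})$, by (3.13).

Insert $1=\chi(R^3\nabla P)+(1-\chi(R^3\nabla P))$ in (3.14). The first part is $O(R^{2\deg\Pi-d})$. In the second part, integrate by parts $d$ times with the operator $(i\Lambda)^{-1}|\nabla P|^{-2}\nabla P\cdot\nabla$. By (3.12) and (3.13), each integration gains a factor $CR^6/\Lambda\le C/R$. So (3.14) is $O(R^{2\deg\Pi-d})$.

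This proves the bound for almost every $T$, with $d$ arbitrary. The expectation in the lemma is continuous in $(T,u,s,t)$, so the bound holds for all large $T$. $\square$

**Proof of Theorem 2.1.** Put $\lambda_0=R^7$.

*High frequencies.* Substitute in the right side of (3.8) the identities
$$\Phi(\lambda_1x)=\frac12+\frac x{2\pi}\int_0^1\!\!\int\hat\varphi(s/\lambda_1)e^{iwsx}\,ds\,dw,$$
$$\Phi(\lambda_1x)-\Phi(\lambda_0x)=\frac1{2\pi}\int_{\lambda_0\le|s|\le2\lambda_1}\frac{\hat\varphi(s/\lambda_1)-\hat\varphi(s/\lambda_0)}{is}\,e^{isx}ds .$$
The functions $\Gamma$ and $\Gamma'$ equal $e^{itD}$ times polynomials in $t,D,D'$. So Lemma 3.3 gives
$$\begin{aligned}\mathbf E\,\mathcal I_{\lambda_1}&=O(h^\infty)&&\text{for }\lambda_0\le|t|\le h^{-r},\\ \mathbf E\,\mathcal I_{\lambda_1}&=\mathbf E\,\mathcal I_{\lambda_0}+O(h^\infty)&&\text{for }|t|\le\lambda_0.\end{aligned}\tag{3.15}$$

*Low frequencies.* Let $|t|\le\lambda_0$, $|u|\le R$ and $\theta=hu$. The integrand in the first form of $\mathcal I_{\lambda_0}$ is
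$$g\big(\eta_T,A_T(\theta)\big)\big(K''(\theta)-hB_T(\theta)\big),\qquad g(y,z)=\partial_t^le^{it\|y+m\|^2}\,\varphi_{\lambda_0}(\mu-z).$$
Let $(\eta,A,B)$ be the Gaussian vector associated with (3.6). Apply Lemma 3.1 with $n=r+2$ to each of the two terms, in $H\oplus\mathbb R$ and $H\oplus\mathbb R^2$ respectively. Then remove the factor $B$ by Gaussian integration by parts, which replaces it by a derivative in the direction $(\overline{b_\theta k},\overline{b_\theta a_\theta})$. The expectation of the integrand becomes
$$\sum_{j\le r+1}h^j\sum_{n_0+n_1\equiv j\ (\mathrm{mod}\ 2)}\mathbf E\big\langle\nabla_y^{n_0}\partial_z^{n_1}g(\eta,A),\,c_{j,n_0,n_1}(\theta)\big\rangle+O(h^{r+2}R^{C_0}).\tag{3.16}$$
The inner sums are finite, the term $j=0$ is $K''(\theta)\,\mathbf Eg(\eta,A)$, and $C_0$ depends only on $r$. We now fix $\kappa$ so small that $hR^{C_0+1}\le1$.

Put
$$I_\theta=\overline{a_\theta^2},\qquad w_\theta=\overline{a_\theta k},\qquad Q_\theta=Q_*-w_\theta\otimes w_\theta/I_\theta .$$
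Given $A=z$, the vector $\eta$ is Gaussian with mean $zw_\theta/I_\theta$ and covariance $Q_\theta$. For a Gaussian vector with mean $y$ and covariance $Q$, the squared norm has characteristic function
$$\Xi(t,y,Q)=\det(1-2itQ)^{-1/2}\exp\big(it\langle(1-2itQ)^{-1}y,y\rangle\big).$$

The exponential has modulus at most $1$. Suppose that $Q\ge0$ has bounded trace and differs from $Q_*$ by an operator of rank at most two. Since $Q_*$ has infinite rank, interlacing of eigenvalues shows that the determinant factor decays faster than any power of $t$, uniformly in $Q$. Hence every derivative of $\Xi$ of order $n$ in $(t,y,Q)$, with the trace norm for $Q$, is bounded by
$$C_{n,N}(1+\|y\|)^{2n}(1+|t|)^{-N}\qquad\text{for all }N.\tag{3.17}$$

The $j$-th inner sum in (3.16) equals $\partial_t^l\int\varphi_{\lambda_0}(\mu-z)\gamma_j(z)dz$, where
$$\gamma_j(z)=\sum_{n_0,n_1}(-\partial_z)^{n_1}\left\{\frac{e^{-z^2/(2I_\theta)}}{\sqrt{2\pi I_\theta}}\Big\langle\nabla_y^{n_0}\Xi\Big(t,m+\frac{zw_\theta}{I_\theta},Q_\theta\Big),\,c_{j,n_0,n_1}(\theta)\Big\rangle\right\}.$$
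All moments of $\varphi$ of positive order vanish. By Taylor's formula and (3.17), the inner sum equals $\partial_t^l\gamma_j(\mu)+O(\lambda_0^{-N}R^{2N+C})$ for every $N$. This error is $O(h^\infty)$.

Write $m=um_\theta$ and $\mu=u\mu_\theta$, where $m_\theta=(f-f_\theta)/\theta$ and $\mu_\theta=K'(\theta)/\theta$. Then $\gamma_j(\mu)$ becomes a function $\Upsilon_j(\theta,u,t)$ which does not involve $h$. Since $\Xi$ is even in $y$,
$$\Upsilon_j(\theta,-u,t)=(-1)^j\,\Upsilon_j(\theta,u,t).\tag{3.18}$$
We have obtained
$$\mathbf E\,\mathcal I_{\lambda_0}=\sum_{j\le r+1}h^j\int_{-R}^R\partial_t^l\Upsilon_j(hu,u,t)\,du+O(h^{r+1}).\tag{3.19}$$

*Expansion in $\theta$.* Say that a Banach space valued function of $\theta$ has *order $n$* if, near $0$, it is a polynomial plus $O(|\theta|^n)$. Continuous multilinear maps preserve the order, and multiplication by $\theta$ raises it by one.

In $\mathcal P_p$, the function $S_\theta^{(n)}$ has order $r-n$. Therefore $q_\theta/\theta$, $\dot q_\theta$ and $a_\theta$ have order $r-1$, and $b_\theta$ has order $r-2$. The functions $m_\theta,\mu_\theta,K''$ have order $r$.

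The covariances have one order more than this count suggests. The integrals
$$\overline{(S'_\theta)^2}=\int(S')^2f_{-\theta},\qquad\overline{S'_\theta S''_\theta}=\int S'S''f_{-\theta}$$
are of class $C^{r+1}$. By (3.4), $\overline{S'_\theta k}$ has order $r$ and $\overline{S''_\theta k}$ has order $r-1$. Also, $\mathcal Rq_\theta$ contains a factor $\theta$. Expanding the products by (3.6), we find that $I_\theta,w_\theta,Q_\theta$ have order $r$, and that $\overline{b_\theta k}$ and $\overline{b_\theta a_\theta}$ have order $r-1$.

For $j=1$, the function $b_\theta$ enters (3.16) only through these last two covariances. For $j\ge2$, all coefficients have order $r-2$. So in every case the data defining $\Upsilon_j$ have order $(r-j)_+$.

Apply Taylor's formula to $\Upsilon_j$ as a function of these data, along the segment from their values at $0$ to their values at $\theta$. On this segment (3.17) applies. The Gaussian factor gives decay in $u$, because $\mu_0=I_0=I>0$. For every $N$ we get
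$$\partial_t^l\Upsilon_j(\theta,u,t)=\sum_{0\le n<r-j}\theta^n\partial_t^l\Upsilon_{jn}(u,t)+O\big(|\theta|^{(r-j)_+}(1+|u|+|t|)^{-N}\big),$$
with Schwartz functions $\Upsilon_{jn}$.

Put $\theta=hu$ and integrate in $u$. By (3.18), $\int u^n\Upsilon_{jn}\,du=0$ when $j+n$ is odd. Define
$$\hat G_p(t)=\sum_{j+n=2p}\int u^n\,\Upsilon_{jn}(u,t)\,du .$$
Lemma 3.2, (3.15) and (3.19) now yield, for $l=0,1$ and $|t|\le h^{-r}$,
$$\Big|\partial_t^l\Big(\mathbf Ee^{it\delta_T}-\sum_{0\le p<r/2}T^{-p}\hat G_p(t)\Big)\Big|\le\frac{Ch^r}{1+|t|}+Ch^{r+1}.\tag{3.20}$$

*Inversion.* At $\theta=0$ we have $a_0=-S'$ and $m_0=f'$. By (3.4), $w_0=-f'$. Hence $m_0+\mu_0w_0/I=0$, and $\hat G_0(t)=\Xi(t,0,Q_0)$. The operator
$$Q_0=Q_*-f'\otimes f'/I\tag{3.21}$$
is the covariance of $\int\big(k(y)-S'(y)f'/I\big)\sqrt{f(y)}\,dW(y)$, whose squared norm is $\delta$. So $\hat G_0$ is the characteristic function of $\delta$.

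Taking $t=0$ in (3.20) shows that $\hat G_p(0)=0$ for $p\ge1$. Thus, when $X_0=a$, the function $\hat G_p$ is the Fourier–Stieltjes transform of a Schwartz function $G_p(\cdot,a)$. The last statement of Lemma 3.1 gives its dependence on $a$, and gives $\mathbf E\,G_p(\cdot,X_0)$ for random $X_0$.

Finally, apply Esseen's smoothing inequality on $[-h^{-r},h^{-r}]$. Use (3.20) with $l=1$ for $|t|\le1$, and with $l=0$ for $|t|>1$. The resulting bound is $C(h^r+h^{r+1}\ln T)=O(T^{-r/2})$. $\square$

## 4 Proof of Theorem 2.2

We keep $A_T,B_T,Y$ and $\rho$, and replace $\eta_T$ and $m$ by
$$\eta_T^F=\frac{\hat F_T-F}h,\qquad m^F(u)=\frac{F-F_{hu}}h .$$
The form of the statistic entered Section 3 through four properties, which we now verify.

First, $\eta_T^F$ has the form (3.3) by [8, Theorem 4.6], with $\sigma=k^F$ and $v=\int_0^\cdot k^F$, where
$$k^F(y)(x)=-2\,\frac{F(x\wedge y)\,(1-F(x\vee y))}{f(y)} .$$
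For $y\ge0$, (3.2) bounds its modulus by $CF(x)$ when $x\le y$, and by $Ce^{-c(x-y)}$ when $x>y$. The case $y\le0$ is symmetric, so $k^F\in\mathcal P_1(H)$. Its covariance operator has infinite rank, since $\langle k^F,e'\rangle=-\mathcal Re$ for $e\in C_c^\infty$.

Second, $\|\partial_um^F\|=\|f\|$, and $(F-F_\theta)/\theta$ has order $r$ in $H$, with value $f$ at $\theta=0$.

Third, (3.4) becomes $\overline{q'k^F}=-f\,\mathcal Rq$. This is again a bounded linear function of $q\in\mathcal P_p(\mathbb R)$ with values in $H$, so the orders of the covariances are unchanged. Taking $q=S$ gives $w_0=-f$, and the leading term is therefore the law of $\Delta$.

Fourth, consider Lemma 3.3. Since $\int\rho_\xi^2=T$, the increments and derivatives of $h\rho_\xi^2$ in $\xi$ have integral zero. Their primitives are the increments and derivatives of $\eta_T^F$. These are thus supported in $J$ and obey the same bounds. The primitives of $\sqrt f\,e_1,\dots,\sqrt f\,e_d$ are linearly independent, so (3.12) holds again. The density $\mathsf p$ is unchanged.

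With these substitutions, Section 3 gives (3.20) for $\Delta_T$, and the theorem follows. $\square$

## 5 Corrected Tests and the Role of Smoothness

We state the results for $\delta_T$. They hold for $\Delta_T$ with the same proofs.

In law, $\delta=\sum\lambda_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal variables and the $\lambda_j$ are the eigenvalues of $Q_0$. Any subseries gives positive probability to every neighbourhood of $0$. Conditioning on all terms but one then shows two facts. The density $G_0'$ is positive on $(0,\infty)$. Moreover, $d_\varepsilon$ strictly increases if one eigenvalue increases and none decreases.

The coefficients in Theorem 2.1 depend on $\vartheta$ only through $X_0-\vartheta$. This dependence can be removed by discarding a vanishing fraction of the data. Let $\delta_T^\circ$ be the statistic computed from $(X_t,\ \sqrt T\le t\le T)$, a record of length $T_\circ=T-\sqrt T$.

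**Proposition 5.1.** *Assume $\mathcal A_0$ and $\mathcal B_r$ with $r\ge2$. There are constants $b_j$, depending only on $S_*$ and $\varepsilon$, such that*
$$\mathbf P_\vartheta\Big(\delta_T^\circ>d_\varepsilon+\sum_{1\le j<r/2}b_jT_\circ^{-j}\Big)=\varepsilon+O(T^{-r/2}),$$
*uniformly on compact subsets of $\Theta$.*

**Proof.** By (3.1), the law of $X_{\sqrt T}-\vartheta$ is within $O(h^\infty)$ of $f$ in total variation. By the Markov property, Theorem 2.1 holds for $\delta_T^\circ$, with $T_\circ$ in place of $T$ and with coefficients $\bar G_j(x)=\int G_j(x,a)f(a)da$. These do not involve $\vartheta$.

Since $G_0'(d_\varepsilon)>0$, the equation $G_0(x)+\sum_j z^j\bar G_j(x)=1-\varepsilon$ has a smooth solution $x(z)$ near $z=0$, with $x(0)=d_\varepsilon$. Take for $b_j$ its Taylor coefficients. In particular, $b_1=-\bar G_1(d_\varepsilon)/G_0'(d_\varepsilon)$. $\square$

The next result shows that any rate requires an assumption beyond those of [12].

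**Proposition 5.2.** *Let $X_0=0$, $\vartheta=0\in\Theta$ and $\varepsilon\in(0,1)$. Let $\omega(T)$ be any positive function tending to $0$. There is $S_*\in C^1$, equal to $-x$ outside $[0,1]$, such that $\mathbf E_0\psi_T<\varepsilon-\omega(T)$ for arbitrarily large $T$.*

Every such drift satisfies all the conditions of [12].

**Proof.** Let $\mathbb B$ be the Banach space of $C^1$ functions vanishing outside $[0,1]$. To $q\in\mathbb B$ we attach the model $S_*=-x+q$. Let $\delta_T^+$ be the largest value of the statistic over all maximizers of $L$, and put $\pi_T(q,x)=\mathbf P(\delta_T^+\ge x)$.

Suppose that $q_n$ is bounded in $\mathbb B$, that $q_n\to q$ uniformly, and that $x_n\to x$. We first show that, for fixed $T$,
$$\limsup_n\pi_T(q_n,x_n)\le\pi_T(q,x).\tag{5.1}$$
Work under Wiener measure. The functions $V_n-V$ are bounded, are supported in $[0,1]$, and tend weakly to $0$. The translates of $\hat f_T$ by $\theta\in[-\beta,-\alpha]$ form a compact subset of $L^1$. So (3.5) gives $L_n\to L$ uniformly on $[\alpha,\beta]$, almost surely.

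Limit points of maximizers of $L_n$ are therefore maximizers of $L$, and $\limsup_n\delta^+_{T,n}\le\delta_T^+$. The Girsanov densities $e^{L_n(0)}$ converge in $L^1$ by Scheffé's lemma. Fatou's lemma now gives (5.1).

Along such a sequence, the ratios $f_n/f$, $F_n/F$ and $(1-F_n)/(1-F)$ tend uniformly to $1$. Hence $Q_*$ converges in trace norm and $f'$ converges in $H$. Since $I$ is continuous on $\mathbb B$, (3.21) shows that $d_\varepsilon(q)$ is continuous on $\mathbb B$. By (5.1), the sets
$$\mathcal O_N=\big\{q:\ \pi_T(q,d_\varepsilon(q))<\varepsilon-\omega(T)\text{ for some }T>N\big\}$$
are open.

We show that they are dense. Take $q,\chi\in C_c^\infty(0,1)$, with $\chi\ne0$ of arbitrarily small norm, and put $q_n=q+n^{-1}\chi(x)\sin nx$. Then $q_n$ stays close to $q$ in $\mathbb B$ and tends to $q$ uniformly, but
$$I(q_n)\to I(q)+\tfrac12\int\chi^2f .$$
By (3.21), $Q_0(q_n)$ tends to $Q_0(q)$ plus a nonzero positive operator. Thus $d_\varepsilon(q_n)\to d^*>d_\varepsilon(q)$.

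Theorem 2.1 applies to the smooth drift $-x+q$ and gives $\lim_T\pi_T(q,d^*)<\varepsilon$. Fix $T>N$ with $\pi_T(q,d^*)<\varepsilon-\omega(T)$. By (5.1), $q_n\in\mathcal O_N$ for large $n$. So $\mathcal O_N$ is dense, and Baire's theorem provides a function in $\bigcap_N\mathcal O_N$. $\square$

## 6 Example

Consider the Ornstein–Uhlenbeck model $S_*(x)=-x$, for which $f(x)=\pi^{-1/2}e^{-x^2}$ and $\mathcal B_r$ holds for every $r$. We show that the term of order $1/T$ is present and depends on the parameter.

Take $\vartheta=0$. Outside an event of exponentially small probability, which we may ignore, $\hat\vartheta_T=W_T/T$. By Plancherel's formula,
$$\delta_T=\frac T{2\pi}\int\Big|\frac1T\int_0^Te^{i\lambda(X_t-W_T/T)}dt-e^{-\lambda^2/4}\Big|^2d\lambda .$$
The same formula with $d\lambda/\lambda^2$ gives $\Delta_T$.

Let $X_0$ have density $f$. If $U$ is the sum of $cX_0$ and an independent centred normal variable, then
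$$\mathbf E(4X_0^2-2)e^{i\lambda U}=-c^2\lambda^2e^{-\lambda^2\mathrm{Var}(U)/2}.$$
For $U=X_t-X_s$ we have $c=e^{-t}-e^{-s}$ and $\mathrm{Var}(U)=1-e^{-|t-s|}$. For $U=X_t-W_T/T$ we have $c=e^{-t}$ and $\mathrm{Var}(U)=\frac12+(2e^{-t}-1)/T$.

Expand the square and integrate in $\lambda$. The expectation of $4X_0^2-2$ times the statistic is
$$\sqrt{\frac2\pi}\left[\int_0^Te^{-2t}\Big(1+\frac{2e^{-t}-1}T\Big)^{-\gamma}dt-\frac1T\int_0^Te^{-2s}\int_0^{T-s}(1-e^{-w})^{2-\gamma}dw\,ds\right],$$
with $\gamma=3/2$ for $\delta_T$ and $\gamma=1/2$ for $\Delta_T$. The bracket equals
$$\frac1T\Big(\frac14-\frac\gamma6+\frac12\int_0^1\frac{1-x^{2-\gamma}}{1-x}dx\Big)+O(T^{-2}).$$
The coefficient of $1/T$ is $1-\ln2$ in the first case and $\frac32-\ln2$ in the second.

On the other hand, (3.20) with $r=4$, $l=1$ and $t=0$ expands the mean of the statistic. Apply it to the initial densities $2a^2f(a)$ and $f(a)$, and subtract. For $\delta_T$ this gives
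$$\int(4a^2-2)f(a)\int x\,\partial_xG_1(x,a)\,dx\,da=\sqrt{2/\pi}\,(1-\ln2)\ne0,$$
and for $\Delta_T$ the value is $\sqrt{2/\pi}\,(\frac32-\ln2)\ne0$.

Since $\int(4a^2-2)f(a)da=0$, the function $G_1(x,a)$ depends on $a$ for some $x$. This $x$ is positive, because the expansion forces $G_1$ to vanish for $x<0$. It is therefore the threshold for some level $\varepsilon$.

At this level, and for a suitable constant $X_0$, the coefficient of $1/T$ in the size is a nonconstant function of $\vartheta\in\Theta$. Hence the rate $O(1/T)$ in Theorems 2.1 and 2.2 is optimal, and the uncorrected tests cease to be parameter free at exactly this order.
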